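\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newcommand{\gap}{\operatorname{gap}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\PG}{P_{\mathrm{G}}}
\newcommand{\PS}{P_{\mathrm{S}}}
\newcommand{\PM}{P_{\mathrm{M}}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{{\sc Bounding the gain from multiple-edge moves\\ in sampling decomposable Gaussian models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The junction tree sampler of Green and Thomas can connect or disconnect two complete sets of vertices in one step. We determine how much such moves can gain when the target is a Gaussian profile likelihood on $n$ variables, with a penalty $\beta\geq1$ per edge on the log scale. Suppose that cliques have at most $k$ vertices and that the sample correlation matrix has smallest eigenvalue at least $\lambda>0$. For all such data and all proposal distributions, the spectral gap exceeds that of the single-edge Giudici--Green sampler by a factor of at most $n^4\exp[\{h+o(1)\}\beta k^2/4]$ as $k\to\infty$, where $h=(1-\sqrt\lambda)/(1+\sqrt\lambda)$. The constant $h$ is best possible for every $\lambda\in(0,1)$. It is approached by data from a two-group intra-class model, with $k=n$, $\beta$ a large multiple of $\log n$, and a polynomial sample size. For these data, starting from the empty graph and randomizing the junction tree at each step, the multiple-edge sampler converges in $n^6$ steps, while the single-edge samplers need $\exp\{\Omega(n^2\log n)\}$.

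\vspace{5mm}

\noindent {\small {\em Some key words:}
graphical model,
intra-class correlation,
junction tree,
Markov chain Monte Carlo,
model determination,
spectral gap.}
\end{abstract}

\section{Model determination and multiple-edge moves}
\subsection{Introduction}

Inference about the structure of a decomposable graphical model is commonly carried out by a Markov chain that adds or removes one edge at a time, as in Giudici and Green (1999). Green and Thomas (2013) found a larger class of perturbations that preserve decomposability, in which all edges between two complete sets of vertices are inserted or deleted together. They suggested that these moves might sometimes improve performance, but in their experiments the single-edge and multiple-edge samplers behaved much alike. We know of no result that exhibits a large improvement, or that limits the improvement possible.

In this paper we do both, for Gaussian models. A block of edges may be worth its total penalty even though the likelihood rises only when most of the block is present. A single-edge sampler must then cross a region of low probability that a multiple-edge sampler can jump over. We show that the greatest possible depth of this region is governed by collinearity. If the eigenvalues of the sample correlation matrix are at least $\lambda$, then to leading order the depth is at most a fraction
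\begin{equation}\label{eq:h}
h=h(\lambda)=\frac{1-\sqrt\lambda}{1+\sqrt\lambda}
\end{equation}
of the penalty on the block. This gives a limit on the gain from multiple-edge moves, however they are proposed, which we state in Section~\ref{sec:upper}.

In Section~\ref{sec:example} we show that $h$ cannot be reduced. The example has unrestricted clique size, a penalty that is a large multiple of $\log n$, and independent observations from a two-group version of the intra-class model that Green and Thomas used for illustration. The covariance matrix has bounded condition number. Nevertheless, from the empty graph and with the junction tree randomized at each step, multiple-edge moves reduce the time to convergence from superexponential to polynomial. The example also shows that the two-stage acceptance rule of Green and Thomas can turn a polynomial time into an exponential one. Proofs are in the Appendices.

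\subsection{Preliminaries on perturbations}
\label{sec:prelim}

We follow the terminology of Lauritzen (1996) and Green and Thomas (2013). Graphs have vertex set $V$, with $|V|=n$, and cliques are maximal complete sets. A junction tree has the cliques as its nodes, arranged so that those containing any given vertex form a subtree. The separator of a link is the intersection of its two cliques, and may be empty. A decomposable graph $G$ has at most $n$ cliques, so the number $\mu(G)$ of its junction trees is at most $n^n$. All of these trees have the same collection of separators. We abbreviate $X\cup S$ to $XS$, and so on.

Suppose that cliques $C_X$ and $C_Y$ are linked, with separator $S$, in some junction tree of $G$. Let $X\subseteq C_X\setminus S$ and $Y\subseteq C_Y\setminus S$ be non-empty. Joining every vertex of $X$ to every vertex of $Y$ gives a decomposable graph $G'$, in which $XYS$ is the only clique containing any of the new edges (Green and Thomas, 2013). We call this the \emph{connection} $(X,Y,S)$, its reverse a \emph{disconnection}, and either of them a \emph{move}.

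We use two standard facts. If two decomposable graphs differ by one edge $xy$, then they are related by the move $(\{x\},\{y\},S)$, where $S$ is the set of common neighbours of $x$ and $y$ (Giudici and Green, 1999). If $G\subset G'$ are decomposable, then $G'$ can be reached from $G$ by single-edge connections (Frydenberg and Lauritzen, 1989).

\subsection{The target distribution}

Let $R$ be the sample correlation matrix of $N$ observations, whose mean is taken to be zero. The target is supported on decomposable graphs with cliques of size at most $k$, where $2\leq k\leq n$. It is
\begin{equation}\label{eq:target}
\pi(G)\propto\frac{\prod_C\phi(C)}{\prod_S\phi(S)},\qquad
\phi(A)=(\det R_A)^{-\nu/2}e^{-p(|A|)},\qquad \phi(\emptyset)=1,
\end{equation}
with products over the cliques and separators of $G$, and with $\nu=N$ or $N-1$. We assume that the edge penalties $\beta_s=p(s+2)-2p(s+1)+p(s)$ satisfy
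$$
0\leq\beta\leq\beta_s\leq\beta+\Delta\qquad(0\leq s\leq k-2).
$$

The main case is $\nu=N$ and $p(s)=\beta s(s-1)/2$, for which $\Delta=0$. This is the penalized profile likelihood of Green and Thomas (2013, Section 4.4).

A second case is the fractional Bayes posterior of Carvalho and Scott (2009), with fraction $1/N$ and prior log odds $\alpha_0$ against each edge. Put $\gamma(u)=\Gamma\{(u+1)/2\}/\Gamma(u/2)$. The hyper-inverse Wishart normalizing constants give $\nu=N-1$ and
$$
\beta_s=\alpha_0+\log N+\log\gamma(s+1)-\log\gamma(N+s).
$$
Since $\log\gamma$ is increasing and concave, we may take $\beta=\beta_0=\alpha_0+\frac12\log N+O(1)$ and $\Delta=\log\{\gamma(k-1)/\gamma(1)\}\leq\log k$.

A connection multiplies $\pi$ by $\phi(XYS)\phi(S)/\{\phi(XS)\phi(YS)\}$. The contribution of the data to the logarithm of this ratio is
$$
\ell(X,Y\mid S)=\frac\nu2\log\frac{\det R_{XS}\,\det R_{YS}}{\det R_{XYS}\,\det R_S}\geq0 .
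$$
For a single edge, with sample partial correlation $r_{xy\mid S}$,
\begin{equation}\label{eq:single}
\log\frac{\pi(G')}{\pi(G)}=\ell(x,y\mid S)-\beta_{|S|},\qquad
\ell(x,y\mid S)=-\frac\nu2\log(1-r^2_{xy\mid S}).
\end{equation}

\subsection{The samplers}
\label{sec:samplers}

The Giudici--Green sampler $\PG$ chooses a pair of vertices uniformly and proposes to add or remove the edge between them. It accepts with probability $\min\{1,\pi(G')/\pi(G)\}$, where $\pi(G')=0$ outside the support.

The junction tree samplers are Metropolis--Hastings chains with target $\widetilde\pi(J)=\pi(G)/\mu(G)$, where $J$ represents $G$. We let them attempt a connection or a disconnection with probability $1/2$ each, and write $q(J,J')$ for the proposal probability. In the multiple-edge version the proposals are as follows (Green and Thomas, 2013, Section 3).
\begin{itemize}
\item[(C)] Choose a link uniformly. Independently for $X$ and $Y$, choose a size uniformly, and then a subset of that size uniformly from $C_X\setminus S$ or $C_Y\setminus S$. Insert $XYS$ on the link, and merge it with either end that it contains.
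\item[(D)] Choose a clique $C$ uniformly, then $a+b$ uniformly from $\{2,\ldots,|C|\}$, and then $a$ uniformly from $\{1,\ldots,a+b-1\}$. Partition $C$ uniformly into $X,Y,S$ with $|X|=a$ and $|Y|=b$. Reverse (C) if the current tree allows this, and otherwise reject. If $C$ is replaced by the two cliques $XS$ and $YS$, each neighbour meeting neither $X$ nor $Y$ is attached to one of them by a fair coin toss.
\end{itemize}
The single-edge version uses uniformly chosen singletons for $X$ and $Y$.

We write $\PM$ and $\PS$ for the multiple-edge and single-edge versions in which, before every step, the tree is replaced by a uniformly chosen tree for the same graph (Thomas and Green, 2009). Both are Markov chains on graphs, reversible with respect to $\pi$.

For a stationary reversible chain $(Z_t)$ with kernel $P$, let
$$
\cE_P(g)=\tfrac12E\{g(Z_1)-g(Z_0)\}^2,\qquad \gap(P)=\inf_g\cE_P(g)/\var(g),
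$$
and let $v_P(g)$ be the asymptotic variance of the ergodic average of $g$.

\section{A limit on the gain from multiple-edge moves}
\label{sec:upper}

Our first result does not depend on the particular proposals above.

\begin{proposition}\label{prop:upper}
Suppose that every principal submatrix of $R$ of order at most $k$ has smallest eigenvalue at least $\lambda>0$. Let $P$ be an irreducible reversible chain on a finite space, whose state determines a graph with stationary distribution (\ref{eq:target}). Suppose that each step either makes one move or leaves the graph unchanged. Put
$$
D=(h\beta+\Delta)\frac{k^2}{4}+6\beta k^{5/3}(\log k)^{1/2},\qquad
\Lambda=n^4k^24^ke^{D}.
$$
Then $\gap(P)\leq\Lambda\gap(\PG)$. Moreover, for every function $g$ of the graph,
$$
v_{\PG}(g)+\var(g)\leq\Lambda\{v_P(g)+\var(g)\}.
$$
\end{proposition}

The proposition covers data-dependent proposals, any acceptance rule satisfying detailed balance, and tree randomization applied with any fixed probability.

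The proof, in Appendix 1, replaces each connection by a path that joins the vertices of $X$ to $Y$ one after another. The difficulty is to find an order in which the likelihood accumulates early enough. The relevant function is
\begin{equation}\label{eq:f}
f(t)=\frac{\lambda t}{1-(1-\lambda)t}\qquad(0\leq t\leq1).
\end{equation}
We show that a random fraction $t$ of $X$ carries, on average, at least a fraction $f(t)$ of $\ell(X,Y\mid S)$. A correlation inequality then yields a single ordering that serves for all $t$. The function $f$ is increasing and convex, with $f(0)=0$, $f(1)=1$ and $f'(t)=\lambda/\{1-(1-\lambda)t\}^2$. The constant (\ref{eq:h}) arises as
\begin{equation}\label{eq:max}
h=\max_t\{t-f(t)\},\qquad\text{attained at }t^*=1/(1+\sqrt\lambda).
\end{equation}

\section{A two-group Gaussian intra-class model}
\label{sec:example}

\subsection{The model}

Fix $\lambda\in(0,1)$. Let $n=2m$, and divide $V$ into groups $V_1$ and $V_2$ of size $m$. We call an edge \emph{internal} if it lies within a group, and a \emph{cross} edge otherwise. For $\tau\in(1,2)$, let $\Sigma$ have unit diagonal and off-diagonal entries
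\begin{equation}\label{eq:model}
\Sigma_{xy}=\begin{cases}-\theta,&xy\text{ internal},\\ \rho,&xy\text{ cross},\end{cases}
\qquad\theta=\frac{1-\lambda}{m},\qquad\rho=\lambda\left(\frac{2\tau\beta}{N}\right)^{1/2}.
\end{equation}
The data are $N$ independent Gaussian observations with mean zero and covariance $\Sigma$. We let $n\to\infty$ through even values, with
\begin{equation}\label{eq:regime}
k=n,\qquad\beta\geq c_0\log n,\qquad\Delta\leq\log n,\qquad N\geq n^5\beta,
\end{equation}
where $c_0$ is a constant.

Let $G_0$ be the graph with cliques $V_1$ and $V_2$, and let $G_1$ be the complete graph. The two groups are dependent only through their totals, and the negative correlations make a total hard to predict from part of its group. The log likelihood gained in passing from $G_0$ to $G_1$ is about $\tau$ times the penalty.

\subsection{Spectral gaps}

\begin{proposition}\label{prop:gap}
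For every $\lambda\in(0,1)$ and $\varepsilon\in(0,h)$ there are constants $\tau$ and $c_0$ such that, under (\ref{eq:model}) and (\ref{eq:regime}), the following hold on an event for the data whose probability tends to one:
\begin{enumerate}
\item[(a)] the smallest eigenvalue of $R$ is at least $\lambda$, and $\pi(G_1)\to1$;
\item[(b)] every reversible chain with target $\pi$ that changes at most one edge per step has spectral gap at most $\exp\{-(h-\varepsilon)\beta n^2/4\}$;
\item[(c)] $\gap(\PM)\geq\exp(-\varepsilon\beta n^2/4)$.
\end{enumerate}
\end{proposition}

Combining Propositions \ref{prop:upper} and \ref{prop:gap}, and letting $\varepsilon\to0$, identifies the largest possible gain.

\begin{corollary}\label{cor}
Fix $\lambda\in(0,1)$. Let $k=n\to\infty$ through even values, with $\beta/\log n\to\infty$, $\Delta\leq\log n$ and $N\geq n^5\beta$. Then
$$
\sup_R\,\log\frac{\gap(\PM)}{\gap(\PG)}
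=\left\{\frac{1-\sqrt\lambda}{1+\sqrt\lambda}+o(1)\right\}\frac{\beta n^2}{4},
$$
where the supremum is over correlation matrices with smallest eigenvalue at least $\lambda$.
\end{corollary}

Since Proposition \ref{prop:upper} allows arbitrary proposals, no other way of choosing $X$ and $Y$ can increase this leading term.

\subsection{Time to convergence}

Proposition \ref{prop:gap}(c) still allows $\PM$ to be slow. From the usual initial state it is in fact fast, provided that the standard acceptance probability is used. Green and Thomas (2013, Section 3.4) also consider the cheaper two-stage rule
\begin{equation}\label{eq:twostage}
\min\left\{1,\frac{\widetilde\pi(J')}{\widetilde\pi(J)}\right\}
\min\left\{1,\frac{q(J',J)}{q(J,J')}\right\}.
\end{equation}

\begin{proposition}\label{prop:time}
The constants and the event in Proposition \ref{prop:gap} can be chosen so that, on that event, each of the following has probability tending to one:
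\begin{enumerate}
\item[(a)] started from any graph without cross edges, such as the empty graph or $G_0$, the chain $\PM$ is at $G_1$ after $n^6$ steps;
\item[(b)] started from any such graph, neither $\PG$ nor $\PS$ visits $G_1$ within $\exp\{(h-\varepsilon)\beta n^2/4\}$ steps;
\item[(c)] started from $G_0$, the chain $\PM$ with acceptance rule (\ref{eq:twostage}) does not visit $G_1$ within $2^{(1-\varepsilon)n}$ steps.
\end{enumerate}
\end{proposition}

Because $\pi(G_1)\to1$, the total variation distance from $\pi$ at the stated times tends to zero in (a), and to one in (b) and (c). Propositions \ref{prop:gap} and \ref{prop:time} are proved in Appendices 2 and 3.

\section{Discussion}

\subsection{Scope of the results}

Proposition \ref{prop:upper} applies for every bound on clique size, but we have proved sharpness only for $k=n$. The results are asymptotic, and the second term of $D$ dominates unless $k$ is large. For small $k$ one may instead take $D=(\beta+\Delta)k^2/4$, since by (\ref{eq:single}) no added edge lowers $\log\pi$ by more than $\beta+\Delta$.

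In the example, the evidence for the cross edges only slightly exceeds their total penalty. It shows what is possible, and we do not claim that such gains are typical. The polynomial bound is proved only for the stated initial graphs, and with randomization at every step.

\subsection{Other work on samplers for decomposable graphs}

Elmasri (2022) studies a wider class of multiple-edge perturbations, extending along paths of cliques, and compares samplers by simulation. Proposition \ref{prop:upper} does not cover a step that combines several of our moves. Thomas (2023) compares implementations of the single-edge sampler. Kijima et al.\ (2010) show that a single-edge chain can be exponentially slow for the uniform distribution on decomposable graphs lying between two prescribed graphs. Banterle et al.\ (2019) study factorized acceptance rules such as (\ref{eq:twostage}) in general, and show that they can impair convergence.

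\subsection{Other work on model selection and collinearity}

Yang et al.\ (2016) and Zhou and Chang (2023) prove polynomial mixing of local samplers for variable selection and for directed graphical models, under conditions on eigenvalues and signal strength. Das and Kempe (2011) use the smallest eigenvalue of a correlation matrix to bound the joint explanatory power of regressors in terms of their individual contributions. Our Lemma \ref{lem:average} is in the same spirit. The matrix inequality in its proof follows from a bound on expected inverses of random principal submatrices in Qu et al.\ (2016), and we include the short argument. Comparison of chains by paths is the method of Diaconis and Saloff-Coste (1993).

\section*{Appendices}

\subsection*{Appendix 1: Proof of the upper bound}

Fix a connection $(X,Y,S)$ from $G$ to $G'$, both in the support of $\pi$. Put $a=|X|$, $b=|Y|$ and $L=\ell(X,Y\mid S)$. Since $XYS$ is a clique of $G'$, we have $|XYS|\leq k$ and $ab\leq k^2/4$. Given orderings of $X$ and $Y$, write $X_i=\{x_1,\ldots,x_i\}$ and $Y_j=\{y_1,\ldots,y_j\}$.

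\begin{lemma}\label{lem:path}
For any orderings, add the edges $x_iy_j$ to $G$ in lexicographic order of $(i,j)$. Every graph obtained is in the support of $\pi$. When $x_iy_j$ is added, the common neighbours of its ends are $SX_{i-1}Y_{j-1}$.
\end{lemma}

\begin{proof}
Let $H$ be the graph just before $x_iy_j$ is added. Replace the link between $C_X$ and $C_Y$ by the path
$$
C_X,\quad SX_iY_{j-1},\quad SX_{i-1}Y,\quad C_Y .
$$
The nodes containing any vertex still form a subtree, and two vertices are adjacent in $H$ exactly when they share a node. Hence $H$ is decomposable. Its cliques have size at most $k$ because $H\subset G'$. The vertices $x_i$ and $y_j$ occur in the two middle nodes, and only on opposite sides of the middle link. Their common neighbours therefore form the intersection of those two nodes.
\end{proof}

Along this path the terms $\ell$ in (\ref{eq:single}) telescope, and those for the first $ib$ edges sum to $\ell(X_i,Y\mid S)$. Since the terms are non-negative and the ordering is arbitrary, $\ell(A,Y\mid S)$ is increasing in $A\subseteq X$.

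\begin{lemma}\label{lem:average}
Let $A$ contain each vertex of $X$ independently with probability $t\in(0,1]$. Then $E\,\ell(A,Y\mid S)\geq f(t)L$.
\end{lemma}

\begin{proof}
First let $W$ be a symmetric matrix indexed by $X$, with $W\succeq\lambda I$ and diagonal entries at most 1. Write $W^{[A]}$ for $(W_A)^{-1}$ padded with zeros. We claim that
\begin{equation}\label{eq:matrix}
E\,W^{[A]}\succeq f(t)W^{-1}.
\end{equation}
Given a vector $v$, let $z=W^{-1}v$, and let $z^A$ be $z$ with its entries outside $A$ set to zero. The maximum of $2v^Ty-y^TWy$ over vectors $y$ supported on $A$ is $v^TW^{[A]}v$. Taking $y=cz^A$ and averaging gives
\begin{align*}
E\,v^TW^{[A]}v&\geq2ct\,z^TWz-c^2\Big\{t^2z^TWz+t(1-t)\sum_xW_{xx}z_x^2\Big\}\\
&\geq\big[2ct-c^2\{t^2+t(1-t)/\lambda\}\big]\,v^TW^{-1}v .
\end{align*}
The maximum of the square bracket over $c$ is $f(t)$, which proves (\ref{eq:matrix}).

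Now let $W_0$ and $W_1$ be the conditional covariance matrices, computed from $R$, of $X$ given $YS$ and of $X$ given $S$. Then $W_0\preceq W_1\preceq R_X$. Also $W_0\succeq\lambda I$, since $W_0^{-1}$ is a principal submatrix of $(R_{XYS})^{-1}$. Thus (\ref{eq:matrix}) applies to $W_u=W_0+u(W_1-W_0)$ for $0\leq u\leq1$. We have
$$
\ell(A,Y\mid S)=\frac\nu2\log\frac{\det(W_1)_A}{\det(W_0)_A}
=\frac\nu2\int_0^1\tr\{W_u^{[A]}(W_1-W_0)\}\,du .
$$
Take expectations, and use (\ref{eq:matrix}) and $W_1-W_0\succeq0$. The result is at least $f(t)$ times the same expression with $A=X$, which equals $L$.
\end{proof}

\begin{lemma}\label{lem:order}
Put $w=6k^{2/3}(\log k)^{1/2}$. There is an ordering of $X$ such that
$$
\ell(X_i,Y\mid S)\geq\left(\frac{i+1-w}{a}-h\right)L\qquad(0\leq i\leq a).
$$
\end{lemma}

\begin{proof}
We may assume $L>0$. Let $r=\lceil k^{1/3}\rceil\geq2$. Take independent uniform variables $\xi_x$ on $[0,1]$, for $x\in X$, and put $A_j=\{x:\xi_x\leq j/r\}$ for $1\leq j\leq r$.

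The variable $T_j=\ell(A_j,Y\mid S)/L$ lies in $[0,1]$. By Lemma \ref{lem:average} and (\ref{eq:max}), its mean is at least $j/r-h$. Since $ET_j\leq c+\Pr(T_j\geq c)$ for $c\geq0$, the event
\begin{equation}\label{eq:event}
T_j\geq(j-1)/r-h
\end{equation}
has probability at least $1/r$. Each of these events is decreasing in the $\xi_x$. Decreasing events in independent variables are positively correlated (Harris, 1960), so all $r$ of them hold with probability at least $r^{-r}$.

Put $d=(ar\log r)^{1/2}$. By Hoeffding's inequality, the probability that $|A_j|>aj/r+d$ for some $j$ is at most $re^{-2d^2/a}=r^{1-2r}<r^{-r}$. Hence there is an outcome in which, for all $j$, both (\ref{eq:event}) and $|A_j|\leq aj/r+d$ hold. Order $X$ by increasing $\xi_x$ in this outcome.

Given $i$, let $j=\lfloor r(i-d)/a\rfloor$. If $j\geq1$, then $|A_j|\leq i$, so $A_j\subseteq X_i$ and
$$
\frac{\ell(X_i,Y\mid S)}{L}\geq\frac{i-d}{a}-\frac2r-h .
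$$
If $j\leq0$, the right side is negative and the inequality again holds. Finally,
$$
1+d+2a/r\leq k^{2/3}\{3+(2\log k)^{1/2}\}\leq w.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Use the path of Lemma \ref{lem:path} with the ordering of Lemma \ref{lem:order}. We first show that every graph $H$ on it satisfies
\begin{equation}\label{eq:barrier}
\pi(H)\geq e^{-D}\min\{\pi(G),\pi(G')\}.
\end{equation}
Suppose that $H$ has between $ib$ and $(i+1)b$ of the new edges, where $0\leq i<a$. Let $\sigma\in[0,1]$ be the positive part of $(i+1-w)/a-h$. Then
$$
\log\frac{\pi(H)}{\pi(G)}\geq\sigma L-(i+1)b\beta-ab\Delta .
$$
Since $\sigma L\geq\sigma ab\beta+\min(0,L-ab\beta)$, the right side is at least
$$
\min(0,L-ab\beta)-ab(h\beta+\Delta)-bw\beta\geq\min(0,L-ab\beta)-D .
$$
As $\log\{\pi(G')/\pi(G)\}\leq L-ab\beta$, this proves (\ref{eq:barrier}).

Choose one such path for each pair $G\subset G'$ related by a move. Suppose that a path uses the step from $H$ to $H+xy$. Its end points are determined by $H$ and the sets $X$ and $Y$. These sets are complete in $H$, and one contains $x$ and the other $y$. A vertex lies in at most $n2^{k-1}$ complete sets, so at most $n^24^k$ paths use any one step.

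In equilibrium, the probability that $P$ passes from $G$ to $G'$ is at most $\min\{\pi(G),\pi(G')\}$. For a function $g$ of the graph, the Cauchy--Schwarz inequality along each path and (\ref{eq:barrier}) give
\begin{align*}
\cE_P(g)&\leq\sum_{G\subset G'}\min\{\pi(G),\pi(G')\}\{g(G)-g(G')\}^2\\
&\leq\frac{k^2}{4}\,n^24^ke^D\sum_{H\subset H'}\min\{\pi(H),\pi(H')\}\{g(H)-g(H')\}^2 .
\end{align*}
The first sum is over all connections and the second over single-edge connections. The second sum equals $\binom n2\cE_{\PG}(g)$, so $\cE_P(g)\leq\Lambda\cE_{\PG}(g)$. Restricting the infimum in $\gap(P)$ to functions of the graph proves the first assertion. The second follows by making the same restriction in the identity
$$
v_P(g)+\var(g)=2\sup_u\{2\cov(g,u)-\cE_P(u)\}.\qedhere
$$
\end{proof}

\subsection*{Appendix 2: Spectral gaps for the intra-class model}

We first choose the constants. For $\eta\in(0,1/4)$ put $u=f(1-\eta)/(1-\eta)<1$. As $\eta\to0$, we have $u\to1$ and $f'(1-2\eta)\to1/\lambda$. We can therefore fix $\eta$ so small that $uf'(1-2\eta)>1$. By Stirling's formula we can also require that, for large $n$,
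\begin{equation}\label{eq:binom}
\Big\{\sum_{j\leq2\eta m}\binom mj\Big\}^2\Big/\binom{2i_0}{i_0}\leq2^{-(1-\varepsilon/2)n},
\qquad i_0=\lceil(1-2\eta)m\rceil .
\end{equation}
Next fix $\tau$ with $1<\tau<\min(1/u,1+\varepsilon/2)$, and then $\delta>0$ with
\begin{equation}\label{eq:delta}
2\delta\leq\min\{1-\tau u,\ uf'(1-2\eta)-1,\ \tau-1,\ \varepsilon/4\}.
\end{equation}
Finally take $c_0\geq12/\delta$ large enough for Lemma \ref{lem:ratios} below. From now on $n$ is sufficiently large. By (\ref{eq:single}) and (\ref{eq:regime}), a single-edge connection never lowers $\log\pi$ by more than $2\beta$.

For a region $U\subseteq[0,1]^2$ of area $|U|$, define
$$
F(U)=\iint_Uf'(s)f'(t)\,ds\,dt,\qquad\Psi(U)=\tau F(U)-|U| .
$$
Call a move $(X,Y,S)$ a \emph{cross move} if it changes only cross edges. We may then take $X\subseteq V_1$ and $Y\subseteq V_2$. If $|X|=a$, $|Y|=b$, $|S\cap V_1|=i$ and $|S\cap V_2|=j$, its \emph{rectangle} is $[i/m,(i+a)/m]\times[j/m,(j+b)/m]$.

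\begin{lemma}\label{lem:ratios}
If $c_0$ is large enough, then with probability tending to one:
\begin{enumerate}
\item[(i)] $R\succeq\lambda I$;
\item[(ii)] every connection of one internal edge raises $\log\pi$ by at least $n^{5/2}\beta$;
\item[(iii)] every cross connection of $ab$ edges, with rectangle $U$, changes $\log\pi$ by an amount within $\delta\beta ab$ of $\beta m^2\Psi(U)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Bernstein's inequality for the sample second moments and a union bound show that, with probability tending to one, $\max_{x,y}|R_{xy}-\Sigma_{xy}|\leq c_1(\log n/N)^{1/2}$ for an absolute constant $c_1$. We work on this event. Put $\kappa=c_0^{-1/2}+n^{-1/2}$. Implied constants below depend only on $\lambda$.

Let $\Sigma^0$ be $\Sigma$ with $\rho$ replaced by zero, and put $M=R-\Sigma^0$. The entries of $M$ are $\rho\{1+O(\kappa)\}$ between groups and $O(\kappa\rho)$ within groups. Since $\rho\leq2n^{-5/2}$, its operator norm is $O(n\rho)=o(\theta)$. The smallest eigenvalue of $\Sigma^0$ is $\lambda+\theta$, and (i) follows.

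For $A\subseteq V$, the matrix $Q=(\Sigma^0_A)^{-1}$ is block diagonal. A block of order $i+1$ equals
$$
\frac1{1+\theta}\left(I+\frac{\theta}{1-\theta i}\,11^T\right).
$$
Its diagonal entries are $1+O(1/n)$, its other entries are at least $\theta/(1+\theta)$, and its row sums are $1/(1-\theta i)\leq1/\lambda$. Moreover,
$$
(R_A)^{-1}=Q-QM_AQ+O(n^2\rho^2)
$$
in operator norm, and $n^2\rho^2=O(\kappa\rho)$. Take $A=S\cup\{x,y\}$. Then $-r_{xy\mid S}$ is the $(x,y)$ entry of $(R_A)^{-1}$ after scaling to unit diagonal.

If $xy$ is internal, it follows that $|r_{xy\mid S}|\geq\theta/2$. Thus $\ell(x,y\mid S)\geq\nu\theta^2/8$, which is at least a positive constant times $n^3\beta$. This gives (ii).

If $xy$ is a cross edge, and $S$ has $i$ vertices in $V_1$ and $j$ in $V_2$, then
$$
r_{xy\mid S}=\frac{\rho\{1+O(\kappa)\}}{(1-\theta i)(1-\theta j)} .
$$
Since $f'(i/m)=\lambda/(1-\theta i)^2$ and $N\rho^2/2=\lambda^2\tau\beta$, we obtain
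$$
\ell(x,y\mid S)-\beta_{|S|}=\beta\{\tau f'(i/m)f'(j/m)-1+O(\kappa)\}.
$$
As $f'$ is Lipschitz, this is (iii) for one edge, once $\kappa$ is small enough. The general case follows by summing along the path of Lemma \ref{lem:path}.
\end{proof}

We assume the conclusions of Lemma \ref{lem:ratios} for the rest of the paper.

Let $\cF$ be the set of decomposable graphs in which both groups are complete. In such a graph, the neighbourhoods in $V_2$ of the vertices of $V_1$ are nested, since otherwise there is a chordless four-cycle. We can therefore label the groups so that $x_i$ is joined to $y_1,\ldots,y_{d_i}$, with $d_1\geq\cdots\geq d_m$. The \emph{diagram} of the graph is the region under the step function taking the value $d_i/m$ on $[(i-1)/m,i/m)$.

Conversely, every such diagram gives a graph in $\cF$. Its cliques are the maximal complete sets of the form $X_iY_j$, and listing them by increasing $i$ gives a junction tree that is a path. Suppose that adding a rectangle with lower left corner $(i/m,j/m)$ turns one diagram into another. Then $X_iY_j$ is the separator of two consecutive cliques, and the change is a cross connection with that rectangle. Adding one cell at a time, Lemma \ref{lem:ratios}(iii) shows that if $G\subset G'$ have diagrams $U\subset U'$ in a common labelling, then
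\begin{equation}\label{eq:diagram}
\left|\log\frac{\pi(G')}{\pi(G)}-\beta m^2\Psi(U'\setminus U)\right|\leq\delta\beta m^2|U'\setminus U| .
\end{equation}

From any $G\notin\cF$ we can reach $G_1$ by single-edge connections, at least one of them internal. Hence $\log\{\pi(G_1)/\pi(G)\}\geq n^{5/2}\beta-n^2\beta$. There are at most $2^{n^2}$ graphs, and $\log\{\pi(G_1)/\pi(G_0)\}=O(n^2\beta)$ by (\ref{eq:diagram}). Therefore
\begin{equation}\label{eq:outside}
\pi(\cF^c)\leq\pi(G_0)\exp(-n^{5/2}\beta/2).
\end{equation}

The next lemma shows that, for a given area, $F$ is largest when some vertices of one group are joined to the whole of the other. These are the diagrams followed by the paths of Appendix 1, which is why the upper and lower bounds agree.

\begin{lemma}\label{lem:iso}
If $U$ is the region under a non-increasing step function $H:[0,1]\to[0,1]$, then $F(U)\leq f(|U|)$.
\end{lemma}

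\begin{proof}
We have $F(U)=\int_0^1f'(s)f\{H(s)\}\,ds$. Suppose that $H$ takes two distinct values in $(0,1)$. Vary them linearly in opposite directions, keeping the area fixed, until one meets another value of $H$ or reaches 0 or 1. As $F$ is convex along this segment, one of its ends has a value of $F$ at least as large. That end has fewer distinct values of $H$ in $(0,1)$.

By repetition, we may assume that $H$ equals 1 on $[0,s_1)$, some $t\in(0,1)$ on $[s_1,s_2)$, and 0 thereafter. Then
$$
F(U)=f(s_1)\{1-f(t)\}+f(s_2)f(t),\qquad|U|=s_1(1-t)+s_2t .
$$
Now $F$ is convex in $(s_1,s_2)$. Keeping $t$ and the area fixed, we reduce in the same way to one of the cases $s_1=s_2$, $s_1=0$ or $s_2=1$. In the first, $F(U)=f(|U|)$.

For the other two, let $\bar f(s)=1-f(1-s)$. For $y,z\geq0$, put $s=1/(1+y)$ and $s'=1/(1+z)$. Then $1/f(s)=1+y/\lambda$ and $1/\bar f(s)=1+\lambda y$. The inequalities
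$$
(1+y/\lambda)(1+z/\lambda)\geq1+(y+z+yz)/\lambda,\qquad
(1+\lambda y)(1+\lambda z)\leq1+\lambda(y+z+yz)
$$
say that $f(s)f(s')\leq f(ss')$ and $\bar f(s)\bar f(s')\geq\bar f(ss')$. These extend to $[0,1]$ by continuity. If $s_1=0$, then $F(U)=f(s_2)f(t)\leq f(|U|)$. If $s_2=1$, then
$$
1-F(U)=\bar f(1-s_1)\bar f(1-t)\geq\bar f(1-|U|)=1-f(|U|).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
(a) The eigenvalue bound is Lemma \ref{lem:ratios}(i). Let $G\in\cF$ have diagram $U$ and $j$ missing edges. Since $F(U)\leq f(|U|)\leq|U|$, we have $\Psi(U^c)\geq(\tau-1)|U^c|$. By (\ref{eq:delta}) and (\ref{eq:diagram}), $\pi(G)\leq e^{-\delta\beta j}\pi(G_1)$. At most $n^{2j}$ graphs have $j$ missing edges, and
\begin{equation}\label{eq:sum}
\sum_{j\geq1}n^{2j}e^{-\delta\beta j}\leq2n^{-10}.
\end{equation}
Together with (\ref{eq:outside}), this gives $\pi(G_1)\to1$.

(b) Let $\cB$ be the set of graphs with exactly $\lfloor t^*m^2\rfloor$ cross edges. For a graph in $\cB\cap\cF$, Lemma \ref{lem:iso} and (\ref{eq:max}) give
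$$
\Psi(U)\leq\tau f(|U|)-|U|\leq-h+\varepsilon/2+o(1).
$$
Apply (\ref{eq:diagram}) with $G=G_0$, sum over at most $2^{n^2}=\exp\{o(\beta m^2)\}$ graphs, and add (\ref{eq:outside}). This yields
\begin{equation}\label{eq:layer}
\pi(\cB)\leq\pi(G_0)\exp\{-(h-3\varepsilon/4)\beta m^2\}.
\end{equation}
Let $g$ be the indicator of having at most $\lfloor t^*m^2\rfloor$ cross edges. A single-edge chain can leave this set only from $\cB$, so $\cE(g)\leq\pi(\cB)$. The set contains $G_0$ but not $G_1$, so $\var(g)\geq\pi(G_0)/2$. This proves (b).

(c) We construct a path of moves from any $G$ to $G_1$ on which $\log\pi$ is always at least $\log\pi(G)-2\delta\beta m^2$.

If $G\notin\cF$, choose a vertex that lacks an internal edge and join it to all other vertices. The result is decomposable, so it can be reached by at most $n$ single-edge connections. During these, $\log\pi$ falls by at most $2n\beta\leq2\delta\beta m^2$. At the end it has risen, by Lemma \ref{lem:ratios}(ii). Repeat until the graph is in $\cF$.

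Now suppose that the step function of the diagram takes a value $t\in(0,1)$ on a maximal interval. Let $t$ vary between the next lower and next higher values of the function, using 0 or 1 if there is none. Since $\Psi$ is convex in $t$, it does not decrease on passing to one of the two ends. This change adds or removes a rectangle, so it is one move, and it reduces the number of values in $(0,1)$. Eventually only the values 0 and 1 remain. Then $\Psi(U)=\tau f(|U|)-|U|\leq\tau-1$, and at most one further move leads to $G_1$, where $\Psi=\tau-1$. Throughout this stage $\Psi$ is non-decreasing, so by (\ref{eq:diagram}) the fall in $\log\pi$ is at most $2\delta\beta m^2$.

Every move is realized by some pair of trees $J,J'$ for which $q(J,J')$ and $q(J',J)$ are both at least $e^{-O(n)}$. Since $\mu\leq n^n$, graphs $H,H'$ related by a move satisfy
$$
\pi(H)\PM(H,H')\geq\min\{\widetilde\pi(J)q(J,J'),\widetilde\pi(J')q(J',J)\}
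\geq e^{-O(n\log n)}\min\{\pi(H),\pi(H')\}.
$$
There are at most $2^{n^2}$ paths, and after erasing loops each has length at most $2^{n^2}$. The Cauchy--Schwarz inequality along them gives
$$
\var(g)\leq\sum_G\pi(G)\{g(G)-g(G_1)\}^2\leq\exp\{2\delta\beta m^2+O(n^2)\}\,\cE_{\PM}(g).
$$
As $2\delta\leq\varepsilon/4$ and $\beta\to\infty$, (c) follows.
\end{proof}

\subsection*{Appendix 3: Convergence times for the intra-class model}

Call a missing edge \emph{addable} if adding it preserves decomposability. The first lemma uses the exchange of links made in the Giudici--Green algorithm; see also Thomas (2023).

\begin{lemma}\label{lem:adjacent}
If $xy$ is addable, then $x$ and $y$ lie in linked cliques of a uniformly chosen junction tree with probability at least $4/n^2$.
\end{lemma}

\begin{proof}
Let $S$ be the set of common neighbours of $x$ and $y$. It separates them, because adding $xy$ is the move $(\{x\},\{y\},S)$. In any junction tree $J$, take the shortest path from a clique containing $x$ to a clique containing $y$. Every separator on it contains $S$. One of them equals $S$, since otherwise there is a walk from $x$ to $y$ avoiding $S$. Replace that link by one joining the ends of the path. This gives a junction tree $J^*$ of the required kind.

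In $J^*$ there is only one link between the disjoint subtrees for $x$ and $y$. We recover $J$ by deleting it and rejoining the two parts, which can be done in at most $n^2/4$ ways. Each $J^*$ therefore arises from at most $n^2/4$ trees.
\end{proof}

\begin{lemma}\label{lem:merge}
Suppose that $G$ has no addable internal edge, and let $C,C'$ be linked in a junction tree $J$. Then $(C\setminus C',C'\setminus C,C\cap C')$ is a cross connection. If it adds $ab$ edges and raises $\log\pi$ by at least $\delta\beta ab$, then $\PM$ makes it with probability at least $1/(2n^3)$.
\end{lemma}

\begin{proof}
Every edge between $C\setminus C'$ and $C'\setminus C$ is addable, which gives the first statement.

We claim that the separator of one link of $J$ is never contained in that of another. Suppose that the link $C_1C_2$ has separator $T'$, and that a different link has separator $T\subseteq T'$. Let $C_3$ be the end of the second link further from the first. Replacing the second link by $C_3C_1$, or by $C_3C_2$, gives a junction tree. Choose vertices in $C_1\setminus T'$, $C_2\setminus T'$ and $C_3\setminus T$. Any two are non-adjacent and lie in linked cliques of some junction tree, so they form an addable edge. Two of the three lie in the same group, a contradiction.

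It follows that $\mu(G)=1$. Indeed, suppose that another junction tree has a link absent from $J$. The separator of that link is also a separator in $J$, and it is contained in each of the two or more separators on the corresponding path in $J$. This contradicts the claim.

The connection contracts the link $CC'$ and leaves all other separators unchanged. The resulting tree $J'$ is therefore also the only tree for its graph. By the claim, every neighbour of the merged clique meets $C\setminus C'$ or $C'\setminus C$, so the reverse proposal involves no coin tosses. Writing $a=|C\setminus C'|$ and $b=|C'\setminus C|$, we obtain
$$
q(J,J')\geq\frac1{2n^3},\qquad q(J',J)\geq n^{-3-a-b}\geq n^{-5ab}.
$$
Since $\widetilde\pi(J')/\widetilde\pi(J)\geq e^{\delta\beta ab}\geq n^{12ab}$, the proposal is always accepted.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:time}]
Call a vertex set \emph{large} if it has at least $(1-\eta)m$ vertices in each group. Consider a cross connection $(X,Y,S)$ of $ab$ edges.
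\begin{enumerate}
\item[(I)] If $S=\emptyset$ and $XY$ is not large, then $\log\pi$ falls by at least $\delta\beta ab$.
\item[(II)] If $XYS$ is large and $S$ has at least $(1-2\eta)m$ vertices in one group, then $\log\pi$ rises by at least $\delta\beta ab$. The same holds for the connection from $G_0$ to $G_1$.
\end{enumerate}
To see this, note that the mean of $f'$ over $[0,t]$ is $f(t)/t$. This increases with $t$, equals $u$ at $1-\eta$, and equals 1 at $t=1$. The mean over $[s,t]$ is at least the mean over $[0,t]$. Hence the mean of $f'(s)f'(t)$ over the rectangle is at most $u$ in (I). It is at least $uf'(1-2\eta)$ in the first case of (II), and equals 1 in the second. Now apply (\ref{eq:delta}) and Lemma \ref{lem:ratios}(iii).

(a) Call a step \emph{exceptional} in either of two cases:
\begin{itemize}
\item it changes $j\geq1$ edges and lowers $\log\pi$ by at least $\delta\beta j$;
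\item it is a cross disconnection with $a,b>\eta m$.
\end{itemize}
By reversibility, $\PM(G,G')\leq\pi(G')/\pi(G)$. Hence, by (\ref{eq:sum}), the first case has probability at most $2n^{-10}$ from any state. In the second case, condition on $a$, $b$ and $XY$ in the proposal. At most two of the $\binom{a+b}{a}$ equally likely partitions separate the groups, so this case has probability at most $2^{1-\eta m}$. With probability tending to one, none of the first $n^8$ steps is exceptional.

Until an exceptional step occurs, the following three statements hold.

First, no internal edge is removed. By Lemmas \ref{lem:path} and \ref{lem:ratios}(ii), a move that removed one would lower $\log\pi$ by at least $(n^{5/2}-n^2)\beta$.

Secondly, a large complete set remains complete. A disconnection removing one of its edges must take place in a clique containing the whole set, and it must be a cross move. If $\min(a,b)\leq\eta m$, it is exceptional by (II). Otherwise it is exceptional by definition.

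Thirdly, the graph either has no cross edges or contains a large complete set. The first move to add a cross edge acts on a link between cliques in different groups, so it is a cross connection with $S=\emptyset$. By (I), $XY$ is large.

Let $Z$ be the number of internal edges plus the greatest size of a large complete set, the latter being zero if there is none. Then $0\leq Z\leq n^2$, and $Z$ does not decrease before an exceptional step. We show that, at any graph $G\neq G_1$ satisfying the third statement, the next step increases $Z$ with probability at least $1/(2n^3)$.

Suppose that some internal edge $xy$ is addable. By Lemma \ref{lem:adjacent}, a connection on a link joining cliques containing $x$ and $y$ is attempted with probability at least $(4/n^2)/(2n)$. The chosen sets contain $x$ and $y$ with probability at least $1/4$. Such a connection raises $\log\pi$ by at least $(n^{5/2}-n^2)\beta$. The remaining factors in the acceptance ratio are at least $e^{-O(n\log n)}$, so it is accepted.

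Suppose instead that no internal edge is addable. If $G$ has no cross edges, then $G\subseteq G_0$, and so $G=G_0$ by the second fact in Section \ref{sec:prelim}. In this case (II) and Lemma \ref{lem:merge} apply to the move to $G_1$. Otherwise, let $C$ be a large clique of greatest size, and let $C'$ be a neighbour of it. By Lemma \ref{lem:merge}, $C\setminus C'$ lies in one group. Hence $C\cap C'$ contains all the vertices of $C$ in the other group. Again (II) and Lemma \ref{lem:merge} apply, and merging $C$ with $C'$ increases $Z$.

The expected time until the chain reaches $G_1$ or makes an exceptional step is therefore at most $2n^5$. By the second statement, only an exceptional step can leave $G_1$. Markov's inequality now gives (a).

(b) For $\PG$ and $\PS$, exceptional steps again have probability at most $2n^{-10}$. At a graph without cross edges, removing an edge is exceptional, and so is adding a cross edge, by (I). Unless the graph is $G_0$, some internal edge is addable. It is proposed with probability at least $n^{-5}$, using Lemma \ref{lem:adjacent} in the case of $\PS$, and is then accepted. Hence, with probability tending to one, the chain reaches $G_0$ within $n^8$ steps and before acquiring a cross edge.

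Started from $G_0$, the chain is in $\cB$ at any given time with probability at most $\pi(\cB)/\pi(G_0)$, because $\pi$ is stationary. It must visit $\cB$ before $G_1$. A union bound over time and (\ref{eq:layer}) prove (b).

(c) Let $\cB'$ consist of $\cF^c$ and the graphs in $\cF$ whose diagrams have area in $[\eta,1-\eta]$. For such a diagram, Lemma \ref{lem:iso} gives $\Psi(U)\leq(\tau u-1)|U|\leq-2\delta|U|$. By (\ref{eq:diagram}) and (\ref{eq:outside}),
$$
\pi(\cB')/\pi(G_0)\leq2^{n^2}e^{-\delta\eta\beta m^2}+e^{-n^{5/2}\beta/2}\leq4^{-n}.
$$
The modified chain also has stationary distribution $\pi$. So, started from $G_0$, it avoids $\cB'$ for $2^n$ steps with probability tending to one.

To reach $G_1$ while avoiding $\cB'$, it must make a cross connection with $ab>(1-2\eta)m^2$, and hence with $a,b\geq i_0$. Given the current tree $J$, each choice of $X\subseteq V_1$ and $Y\subseteq V_2$ determines at most one proposed tree $J'$. Under (\ref{eq:twostage}), that transition has probability at most
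$$
q(J',J)\leq\binom{a+b}{a}^{-1}\leq\binom{2i_0}{i_0}^{-1}.
$$
By (\ref{eq:binom}), the total probability of such a connection is at most $2^{-(1-\varepsilon/2)n}$ per step. A union bound over $2^{(1-\varepsilon)n}$ steps proves (c).
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Banterle, M., Grazian, C., Lee, A., and Robert, C.~P. (2019). Accelerating Metropolis--Hastings algorithms by delayed acceptance. {\em Foundations of Data Science}, {\bf 1}, 103--28.

\item Carvalho, C.~M. and Scott, J.~G. (2009). Objective Bayesian model selection in Gaussian graphical models. {\em Biometrika}, {\bf 96}, 497--512.

\item Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In {\em Proceedings of the 28th International Conference on Machine Learning}.

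\item Diaconis, P. and Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. {\em The Annals of Applied Probability}, {\bf 3}, 696--730.

\item Elmasri, M. (2022). Parallel sampling of decomposable graphs using Markov chain on junction trees. arXiv:2209.02008.

\item Frydenberg, M. and Lauritzen, S.~L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. {\em Biometrika}, {\bf 76}, 539--55.

\item Giudici, P. and Green, P.~J. (1999). Decomposable graphical Gaussian model determination. {\em Biometrika}, {\bf 86}, 785--801.

\item Green, P.~J. and Thomas, A. (2013). Sampling decomposable graphs using a Markov chain on junction trees. {\em Biometrika}, {\bf 100}, 91--110. Section numbers refer to arXiv:1104.4079.

\item Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. {\em Proceedings of the Cambridge Philosophical Society}, {\bf 56}, 13--20.

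\item Kijima, S., Kiyomi, M., Okamoto, Y., and Uno, T. (2010). On listing, sampling, and counting the chordal graphs with edge constraints. {\em Theoretical Computer Science}, {\bf 411}, 2591--601.

\item Lauritzen, S.~L. (1996). {\em Graphical Models}. Clarendon Press, Oxford.

\item Qu, Z., Richt\'arik, P., Tak\'a\v{c}, M., and Fercoq, O. (2016). SDNA: stochastic dual Newton ascent for empirical risk minimization. In {\em Proceedings of the 33rd International Conference on Machine Learning}.

\item Thomas, A. (2023). Implementing a Metropolis sampler on decomposable graphs using a variety of ways to represent the graph. arXiv:2310.10774.

\item Thomas, A. and Green, P.~J. (2009). Enumerating the junction trees of a decomposable graph. {\em Journal of Computational and Graphical Statistics}, {\bf 18}, 930--40.

\item Yang, Y., Wainwright, M.~J., and Jordan, M.~I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. {\em The Annals of Statistics}, {\bf 44}, 2497--532.

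\item Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. {\em The Annals of Statistics}, {\bf 51}, 1058--85.

\end{list}

\end{document}
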